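# An exact large-update algorithm for totally nonnegative $P_*(\kappa)$-linear complementarity problems, polynomial in $n$ and $\log\kappa$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard interior-point bounds for the $P_*(\kappa)$-Linear Complementarity Problem (LCP) grow as a power of $\kappa$ and depend on the accuracy or the bit length of the data. We prove that if the matrix is totally nonnegative, symmetric or not, then the problem can be solved exactly with a number of operations polynomial in $n$ and $\log(2+\kappa)$. Operations are counted in the real-number model with square roots, and the bound does not depend on the data in any other way. In particular, monotone totally nonnegative LCPs need a number of operations polynomial in $n$ alone. The result extends to a larger class, closed under principal pivoting, when a strictly feasible point and a suitable relabeling of the variables are given.

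*Keywords:* linear complementarity problem, totally nonnegative matrix, handicap, large-update methods.

*AMS Subject Classification:* 90C33, 90C51, 15B48.

## 1 Introduction

After the work of Karmarkar [12], Kojima et al. [13] developed Interior Point Methods (IPMs) for the problem

$$s=Mx+q,\qquad (x,s)\ge 0,\qquad xs=0, \tag{1}$$

where $q\in\mathbb R^n$, the product $xs$ is componentwise, and $M$ belongs to the following class.

**Definition 1.** Let $\kappa\ge0$. A matrix $M\in\mathbb R^{n\times n}$ is a $P_*(\kappa)$-matrix if for every $x$ the numbers $p_i=x_i(Mx)_i$ satisfy
$$\sum_i p_i\ge-4\kappa\sum_i\max\{p_i,0\}.$$
The least such $\kappa$ is the *handicap* of $M$.

The matrices of finite handicap are the sufficient matrices [20]. Using a trigonometric kernel function, Fathi-Hafshejani, Mansouri and Peyghami [6] obtained the bound $O((1+2\kappa)\sqrt n\log n\log\frac n\epsilon)$ for a large-update IPM. Bounds of this type have two weaknesses.

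The first is the factor $\kappa$, which can be exponential in the bit length $L$. E.-Nagy and Végh [5] replaced it by the best handicap obtainable by diagonal scaling. Ma, Végh and Vladu [14] reduced the number of linear systems to
$$O\left(\min\{\sqrt n(1+\kappa),\,n^{9/8}\sqrt{1+\kappa}\}\,(L+\log(2+\kappa))\right),$$
and pointed to a logarithmic dependence on $\kappa$ as a further goal. Algorithms independent of $\kappa$ exist for special structures, such as tridiagonal and Hessenberg $P$-matrices [7].

The second weakness is the factor $\log\frac n\epsilon$, or $L$ if an exact solution is wanted. For linear optimization, Tardos [19] and Vavasis and Ye [21] replaced it by a quantity depending only on the matrix; see also [1, 4]. A strongly polynomial algorithm for linear optimization is announced in [22]. We do not use it.

Our starting point is the test set of [6]. Its three deterministic matrices, due to Lee, Murty and Fathi, share a structure that allows both weaknesses to be addressed together.

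**Definition 2.** A matrix is *totally nonnegative* (TN) if all its minors are nonnegative, and *totally positive* (TP) if all are positive. A subspace is *nonnegative* if it is zero or is the range of a full column rank matrix with nonnegative maximal minors.

**Definition 3.** Define $E$ by $(E\xi)_i=(-1)^{n-i}\xi_{n+1-i}$. A *relabeling* $(x,s)\mapsto(\xi,\zeta)$ permutes the pairs $(x_i,s_i)$, exchanges the members of some pairs, and negates both members of some pairs. The matrix $M$ is *of TN type* if, for some relabeling, the subspace $\{(E\xi,\zeta):s=Mx\}$ is nonnegative.

This class contains all TN matrices (Lemma 3) and is closed under principal pivoting. Total positivity has been characterized through LCPs [2], but we know of no published polynomial algorithm for (1) even with a TP matrix.

We prove that a $P_*(\kappa)$-LCP of TN type, given with its relabeling and a strictly feasible point, can be solved exactly with a number of operations polynomial in $n$ and $\log(2+\kappa)$. For sufficient TN matrices, only $M$ and $q$ are needed as input. An *operation* is an addition, subtraction, multiplication, division, comparison or square root of real numbers. The polynomial has high degree, and general sufficient matrices are not covered.

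The algorithm makes $O(n^2)$ outer iterations and does not trace the central path between them. It draws on several earlier ideas.

- Section 3 uses alternation as in the Karlin snake theorem [11], and coordinate maximization as in the max central path [1].
- Section 4 combines variation diminution [9, 10] with Sherali–Adams relaxations [17] and a counting argument in the spirit of Clarkson [3].
- Lemma 8 uses the classical Gaussian smoothing of TN matrices [10].
- Lemma 9 is a nonlinear analogue of a lemma of Goemans (see [16]), proved by a pigeonhole argument of the kind used in [18].
- The settled indices of Section 6 resemble the trapped variables of [15].

Section 2 collects facts on the central path, and Section 3 computes approximate centers. Section 4 introduces a new proximity function. Section 5 gives two ways of reducing the gap, which are combined in Section 6. Section 7 returns to the test problems, and Section 8 concludes.

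Products, quotients, maxima and inequalities of vectors are componentwise, and $\mathbf e$ is the all-one vector. The symbol $\|\cdot\|$ denotes the maximum norm or its induced matrix norm.

## 2 Central path and $P_*(\kappa)$-matrices

We write $z=(x,s)\in\mathbb R^{2n}$ and let $\bar j$ be the index paired with $j$. Put
$$\mathcal L=\{(x,Mx):x\in\mathbb R^n\},\qquad \mathcal F=\{(x,s)\ge0:s=Mx+q\},$$
$$\langle z,y\rangle=\sum_{j=1}^{2n}z_jy_{\bar j},\qquad \operatorname{gap}(z)=x^Ts.$$

Unless stated otherwise, $M$ is a $P_*(\kappa)$-matrix of TN type. The signed permutation $J:(x,s)\mapsto(E\xi,\zeta)$ of Definition 3 is given, as is a point $z^0>0$ of $\mathcal F$. By [13], problem (1) then has a solution $z^*$, which we fix. Moreover, for each $\mu>0$ there is a unique $z(\mu)\in\mathcal F$ with $xs=\mu\mathbf e$.

Let $c=1+4\kappa$, and let $K$ be the least power of two with $K\ge100\cdot4^nc$. Set
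$$\mu_0=\operatorname{gap}(z^0),\qquad \bar u=K\mu_0/\min_jz^0_j.$$

**Lemma 1.** *Let $z,z'\in\mathcal F$ and $\mu>0$.*

*(i) $\langle z,z'\rangle\le c(\operatorname{gap}(z)+\operatorname{gap}(z'))$.*

*(ii) If $t\ge1$ and $\operatorname{gap}(z)\le tn\mu$, then $z\le tKz(\mu)$. In particular, $z^*\le Kz(\mu)$, and $z(\gamma)\le Kz(\mu)$ for $0<\gamma\le\mu$.*

*(iii) If $\mu\le\mu_0$, then $z(\mu)\le\bar u\mathbf e$.*

*Proof.* The numbers $p_i=(x_i-x_i')(s_i-s_i')$ satisfy $p_i\le x_is_i+x_i's_i'$. Their sum is $\operatorname{gap}(z)+\operatorname{gap}(z')-\langle z,z'\rangle$, so Definition 1 gives (i). Part (ii) follows from (i) and the identity
$$\langle z,z(\mu)\rangle=\mu\sum_jz_j/z_j(\mu). \tag{2}$$
For (iii), apply (i) to $z^0$ and $z(\mu)$. □

**Lemma 2.** *A point $z\in\mathcal F$ can be rounded, in $n^{O(1)}$ operations, to a vertex of $\mathcal F$ with gap at most $K\operatorname{gap}(z)$.*

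*Proof.* If $z$ is not a vertex, some nonzero $h\in\mathcal L$ is supported within the support of $z$. Scale it so that $|h|\le z$ and $h_j=-z_j\ne0$ for some $j$. Then $z+h\in\mathcal F$ and $z+h\le2z$. Replacing $z$ by $z+h$ lowers the dimension of the space of such directions. After at most $n$ steps we reach a vertex, and the gap has grown by a factor of at most $4^n$. □

## 3 Approximate centers

**Lemma 3.** *For $A\in\mathbb R^{n\times n}$, the maximal minors of $\binom EA$ are $\det E=1$ and the minors of $A$.*

*Proof.* Suppose a maximal minor uses a set $I$ of $r$ rows of $E$. Laplace expansion along these rows gives a minor of $A$, multiplied by $-1$ to the power
$$\sum_{i\in I}(n-i)+\binom r2+\binom{r+1}2+\sum_{i\in I}(n+1-i).$$
This exponent is congruent to $r+r^2$ modulo 2, so it is even. Every minor of $A$ arises in this way. □

**Lemma 4.** *Let $W\subseteq\mathbb R^p$ be a nonnegative subspace, and let $l\le u$ be finite vectors. In $p^{O(1)}$ operations one can maximize or minimize a given coordinate over $W\cap[l,u]$, or find that this set is empty.*

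*Proof.* Moving the first row of a basis matrix to the end and multiplying it by $(-1)^{\dim W-1}$ preserves nonnegativity of the maximal minors. Using this and the symmetry $W=-W$, we may assume that the last coordinate is to be maximized.

Let $W_m$ be the projection of $W$ on the first $m$ coordinates, and let $k_m=\dim W_m$, with $k_0=0$. Every $W_m$ is nonnegative. Indeed, deleting the last row of a basis matrix of $W_m$ either preserves its rank, or else $W_m=W_{m-1}\times\mathbb R$. In both cases the signs of the maximal minors are inherited.

For $h\in W_m$ satisfying the first $m$ bounds, a *chain* is an increasing list of indices with two properties. The corresponding coordinates are linearly independent on $W_m$. The indices carry alternating labels $\pm1$, with $h_i=u_i$ at label $+1$ and $h_i=l_i$ at label $-1$.

For each $m<p$ we construct such an $h$ with a chain of length $\max\{k_m-1,0\}$.

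If $k_m>k_{m-1}$, then $h_m$ is free. For $m=p$, take $h_p=u_p$. For $m<p$ and $k_m\ge2$, append $m$ to the chain and put $h_m$ at the bound that continues the alternation. For $m<p$ and $k_m=1$, either bound will do. If $k_m=0$, it suffices to check $l_m\le0\le u_m$.

Now let $k_m=k_{m-1}=k\ge1$. Then $h$ extends uniquely to $W_m$. We move $h_m$ toward a target while keeping the first $m-1$ bounds. The target is the nearest point of $[l_m,u_m]$ if $m<p$, and is $u_p$ if $m=p$. Let $\tau=\pm1$ be the required direction.

Let $V$ be a basis matrix of $W_m$ with nonnegative maximal minors and rows $V_i$. For the current chain $j_1<\dots<j_{k-1}$, define $d\in W_m$ by
$$d_i=\tau\det[V_{j_1};\dots;V_{j_{k-1}};V_i].$$
This vector vanishes on the chain, has $\tau d_m\ge0$, and is nonzero on the first $m-1$ coordinates. Move along $d$ until the target is reached or some $i<m$ with $d_i\neq0$ blocks the move. A step of length zero is allowed.

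A blocking index receives the label $\operatorname{sign}d_i=\tau(-1)^{\#\{r:j_r>i\}}$. There are two cases.

- If the last label of the chain is $\tau$, then $i$ has the label of its predecessor in the chain. Replace that predecessor by $i$.
- If the last label is $-\tau$, then $i$ has the label of its successor. Replace that successor by $i$.

Independence is preserved because $d_i\ne0$. The sequence of labels does not change, so the sum of the chain indices is strictly monotone. There are therefore at most $p^2$ replacements.

If the required neighbor does not exist, or the chain is empty, inserting $i$ gives a chain $i_1<\dots<i_k$ whose last label is $\tau$. By Cramer's rule, all $h'\in W_m$ satisfy $h'_m=\sum_r\rho_rh'_{i_r}$, where $(-1)^{k-r}\rho_r\ge0$. Hence $h$ maximizes $\tau h_m$ subject to the first $m-1$ bounds. If $h_m\notin[l_m,u_m]$, the problem is infeasible. Otherwise the target has been reached, or $m=p$ and $h$ is optimal. □

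Since $J\mathcal L$ is nonnegative, Lemma 4 maximizes any coordinate over $\mathcal F\cap[0,u]$. Thus the following procedure takes $n^{O(1)}$ operations.

**Algorithm 1.** $\operatorname{Center}(y,\gamma,H)$, for $y\ge0$ and $\gamma,H>0$

Repeat the following steps $n+1$ times, and fail if no point has been returned.

1. Put $u_j=\min\{\bar u,\gamma/y_{\bar j}\}$, where $\gamma/0=\infty$. Fail if $\mathcal F\cap[0,u]$ is empty.
2. Maximize each of the $2n$ coordinates over $\mathcal F\cap[0,u]$. Let $z$ be the average of the maximizers.
3. If $\operatorname{gap}(z)\le H^2\gamma$, return $z$.
4. Put $\alpha=\sqrt{\gamma/\operatorname{gap}(z)}$ and $y:=\max\{y,\alpha z/K\}$.

The point $v$ in the next lemma need not be known to the algorithm.

**Lemma 5.** *Let $0<\gamma\le\mu_0$, $H\ge K^2$ and $0\le y\le z(\gamma)$. Suppose that some $v\in\mathcal F$ satisfies*
$$\operatorname{gap}(v)\le\gamma,\qquad v\le Hy+z(\gamma)/K. \tag{3}$$
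*Then Algorithm 1 returns a point $z\ge z(\gamma)/K$.*

*Proof.* As long as $y\le z(\gamma)$, we have $z(\gamma)\le u$. Thus Step 1 does not fail, and $z\ge z(\gamma)/(2n)$. Condition (3) persists because $y$ only increases.

We show that Step 4 preserves $y\le z(\gamma)$. In that step $\alpha<1/H$ and $\langle y,z\rangle\le2n\gamma$. Put $X=\langle z(\gamma),\alpha z\rangle$ and $z'=(1-\alpha)v+\alpha z$. By (3),
$$\operatorname{gap}(z')\le2\gamma+\alpha\langle v,z\rangle\le2\gamma+2n\gamma+X/K.$$
Lemma 1(i) gives
$$X\le\langle z(\gamma),z'\rangle\le5cn\gamma+X/2.$$
Hence $X\le K\gamma$, and (2) yields $\alpha z\le Kz(\gamma)$, as required.

Whenever Step 4 is executed, some pair has $z_jz_{\bar j}\ge\operatorname{gap}(z)/n>nK^2\gamma$. After the update, $y_jy_{\bar j}\ge\gamma/(nK^2)$. In all later passes this pair satisfies $z_jz_{\bar j}\le u_ju_{\bar j}\le nK^2\gamma$. Thus Step 4 is executed at most $n$ times. □

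Lemmas 1(ii) and 5 have the following consequence.

**Corollary 1.** *Let $v\in\mathcal F$ and $0<\mu=\operatorname{gap}(v)\le\mu_0$. Then $\mathcal C(v):=\operatorname{Center}(v/K,\mu,K^2)$ is defined, and*
$$\operatorname{gap}(\mathcal C(v))\le K^4\mu,\qquad z(\mu)/K\le\mathcal C(v)\le K^5z(\mu).$$

## 4 The new proximity function

In this section we solve systems $A\xi=f(\xi)$, where $A$ is TP and $f(\xi)=(f_i(\xi_i))_i$. We call $f_i:\mathbb R\to\mathbb R$ *$B$-decreasing* if all its difference quotients lie in $[-B,-1/B]$. Evaluating $f_i$ counts as one operation here.

An *averaging step* replaces one coordinate of a vector by a convex combination of that coordinate and an adjacent one. Let $P$ be a given product of $m$ averaging steps on $\mathbb R^n$, and let $\Lambda\ge2$ be a power of two. Suppose that every $f_i$ is $\Lambda$-decreasing and that
$$P\xi^*=f(\xi^*),\qquad \|\xi^*\|<\Lambda. \tag{4}$$
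We first compare $\xi_1^*$ with a given number $a$.

The computation of $P\xi$ has $N=n+m$ variables, which we call *wires*: the $n$ inputs and the value created by each step. Let $w(r,i)$ be the wire in position $i$ after $r$ steps. Let $y_w^*\in[-\Lambda,\Lambda]$ be the value of wire $w$ on input $\xi^*$.

For each wire we keep a subdivision of $[-\Lambda,\Lambda]$ into closed intervals, called *cells*, obtained by bisections. A *local solution* assigns to each set of at most four wires a probability distribution on choices of one cell per wire. These distributions must have consistent marginals, and the following conditions must hold with probability one.

(a) For each averaging step, the cells of its three wires contain values satisfying its equation.

(b) For each $i$, the cell of $w(0,i)$ contains a number $t$ such that $f_i(t)$ lies in the cell of $w(m,i)$.

(c) The cell of $w(0,1)$ contains a number that is at most $a$.

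Each condition can be checked from the endpoints of the cells. Local solutions are therefore described by a linear system with coefficients $0,\pm1$, of size polynomial in the total number of cells. It can be solved in polynomial time [12]. Put
$$\beta=\frac1{100N\log_2\Lambda},\qquad D=\log_2(2\Lambda)+\beta^{-1}\lceil\log_2(28N)\rceil .$$

**Algorithm 2.** Comparison of $\xi_1^*$ with $a$

Start with one cell per wire. Every new cell has a counter equal to zero. Repeat the following steps $336N^2D+1$ times.

1. Find a local solution. If there is none, stop and report $\xi_1^*>a$.
2. Add to the counter of each cell its marginal probability.
3. Bisect every cell whose counter is at least one.

If all rounds are completed, report $\xi_1^*<a+1/\Lambda$.

The analysis uses the functions
$$\psi(t)=\operatorname{sign}(t)|t|^\beta,\qquad \Psi(\sigma)=\sigma_1+\sum_{i=1}^{n-1}|\sigma_i-\sigma_{i+1}|.$$
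We apply $\Psi$ to the errors of the wires after transforming them by $\psi$. Averaging cannot increase this quantity. On the other hand, $f$ reverses the errors, and this increases it when the first error is negative. A local solution can reconcile the two facts only by using cells close to the true values.

For a cell $C$ of wire $w$, let $\omega(C)$ be the oscillation of $t\mapsto\psi(t-y_w^*)$ on $C$. Since $|\psi|\le2$ on $[-2\Lambda,2\Lambda]$, we have $\omega(C)\le4$.

**Lemma 6.** *If $\xi_1^*\ge a+1/\Lambda$, then in every local solution some wire has expected oscillation at least $1/(7N)$.*

*Proof.* Let $\Omega$ be the largest expected oscillation. For the cell chosen for $w(r,i)$, let $\omega_i^r$ be its oscillation and let $\sigma_i^r=\psi(t-y^*_{w(r,i)})$, where $t$ is its midpoint. Define
$$\Psi_r=\mathbb E\sigma_1^r+\sum_{i<n}\mathbb E|\sigma_i^r-\sigma_{i+1}^r|.$$

Suppose that step $r$ averages position $i$ with its neighbor $i'$. As a function of $\sigma_i$, the function $\Psi$ is convex and 2-Lipschitz. By the triangle inequality, it does not increase when $\sigma_i$ is replaced by $\sigma_{i'}$. By convexity, the same holds for any value between them.

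The values in (a) and the true values satisfy the same averaging equation, and hence so do their differences. Since $\psi$ is increasing, the distance from $\sigma_i^r$ to the interval between $\sigma_i^{r-1}$ and $\sigma_{i'}^{r-1}$ is at most the sum of three oscillations. The terms of $\Psi$ that change involve at most four wires. Taking expectations in their joint distribution gives $\Psi_r\le\Psi_{r-1}+6\Omega$. Therefore
$$\Psi_m\le\Psi_0+6m\Omega. \tag{5}$$

For $t$ as in (b), we have $f_i(t)-f_i(\xi_i^*)=-d(t-\xi_i^*)$ with $d\in[1/\Lambda,\Lambda]$. The choice of $\beta$ gives $|d^\beta-1|\le1/(100N)$. By (4), $f_i(\xi_i^*)$ is the true value of $w(m,i)$, and so
$$\varepsilon_i:=|\sigma_i^m+\sigma_i^0|\le\frac1{50N}+\omega_i^m+\omega_i^0 .$$
Moreover,
$$\sigma_1^m\ge-\sigma_1^0-\varepsilon_1,\qquad |\sigma_i^m-\sigma_{i+1}^m|\ge|\sigma_i^0-\sigma_{i+1}^0|-\varepsilon_i-\varepsilon_{i+1}.$$
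Each of these inequalities involves at most four wires. By (c) and $\Lambda^{-\beta}\ge1/2$, we also have $\mathbb E\sigma_1^0\le-1/2+\Omega$. Summing expectations gives
$$\Psi_m\ge\Psi_0+1-2\Omega-2n\left(\frac1{50N}+2\Omega\right).$$
Together with (5), this yields $24/25\le(6m+4n+2)\Omega\le6N\Omega$. □

**Lemma 7.** *Under (4), Algorithm 2 reports a true statement after a number of operations polynomial in $N$ and $\log\Lambda$.*

*Proof.* If $\xi_1^*\le a$, choosing cells that contain the true values gives a local solution. So the report in Step 1 is correct.

Now suppose that $\xi_1^*\ge a+1/\Lambda$. Call a cell $C$ of wire $w$ *critical* if $\omega(C)>1/(14N)$. If its distance from $y_w^*$ is at least its length $|C|$, then $\omega(C)\le2(2^\beta-1)\le2\beta$, so it is not critical. Also $\omega(C)\le2|C|^\beta$, so a cell obtained by $D$ or more bisections is not critical. Each wire therefore has at most three critical cells at each of $D$ levels.

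A counter never reaches two. Thus the total amount ever added to critical cells is at most $6ND$. By Lemma 6 and $\omega\le4$, each completed round adds at least $1/(56N)$ to critical cells. At most $336N^2D$ rounds can be completed, so the final report is also correct.

Each bisection uses up at least one unit of counter value, and each wire receives one unit per round. Hence the number of cells stays polynomial. □

**Proposition 1.** *Let $B\ge n+1$ be a power of two, and let $A$ be TP with entries in $[1/B,B]$. Suppose that every $f_i$ is $B$-decreasing and $|f_i(0)|\le B$. Then $A\xi=f(\xi)$ has a unique solution. It can be computed to within $1/B$ with a number of operations polynomial in $n$ and $\log B$.*

*Proof.* Let $A'$ be a principal submatrix of $A$, and let $\Delta$ be diagonal with diagonal entries in $[1/B,B]$. Then $\det(A'+\Delta)\ge\det\Delta\ge B^{-n}$, and the row sums of $A'+\Delta$ are at most $B^2$. Cramer's rule gives
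$$\|(A'+\Delta)^{-1}\|\le B^{3n-1}. \tag{6}$$
Differences of the map $\xi\mapsto A'\xi-f(\xi)$ have the form $(A'+\Delta)(\xi-\xi')$. Thus this map is injective and has closed range. By invariance of domain it is onto, and by (6) its inverse is $B^{3n-1}$-Lipschitz. In particular, the full system has a unique solution, of norm at most $B^{3n}$.

Put $\Lambda=B^{3n+2}$. We fix the coordinates in order. Let $\xi^{(i)}$ have its first $i$ coordinates at the fixed values and satisfy the last $n-i$ equations. We choose the $i$-th value within $1/\Lambda$ of $\xi_i^{(i-1)}$. Then (6) gives $\|\xi^{(i)}-\xi^{(i-1)}\|\le B^{-2}$. So all these vectors have norm below $\Lambda$, and $\xi^{(n)}$ has the required accuracy.

It remains to approximate the first unknown of a trailing subsystem, whose matrix $A'$ is TP. Neville elimination writes $A'$, in $O(n^3)$ operations, as a product $F_\ell\cdots F_1$ of $O(n^2)$ factors [8]. Each factor is a positive diagonal matrix, or the identity with one additional nonnegative entry next to the diagonal.

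Put $b^0=\mathbf e$ and $b^r=F_rb^{r-1}$. Each matrix $\operatorname{diag}(b^r)^{-1}F_r\operatorname{diag}(b^{r-1})$ is the identity or an averaging step. Their product is $\operatorname{diag}(A'\mathbf e)^{-1}A'$. Dividing the equations by the row sums of $A'$, which lie in $[1/B,B^2]$, therefore puts the subsystem in the form (4).

Starting from $a^\pm=\pm\Lambda$, bisection with Algorithm 2 keeps the first unknown in $(a^-,a^++1/\Lambda)$. When $a^+-a^-\le1/\Lambda$, we take the value $a^+$. □

## 5 An estimation for the update size

We first reduce the gap by a power of $K$ at a cost polynomial in $\log K$. The entries of $M$ are arbitrary, so Proposition 1 is applied to a nearby problem.

**Lemma 8.** *Let $v\in\mathcal F$ and $0<\mu=\operatorname{gap}(v)\le\mu_0$. With a number of operations polynomial in $n$ and $\log K$, one can compute $v^+\in\mathcal F$ with $0<\operatorname{gap}(v^+)\le K^{-36}\mu$.*

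*Proof.* Put $z=\mathcal C(v)$, $\hat{\mathcal L}=\{h/z:h\in\mathcal L\}$, $\theta=K^{-41}$ and $\eta=K^{-59}$. The subspace $J\hat{\mathcal L}$ is nonnegative. Choose an orthonormal basis matrix $Q$ of it with nonnegative maximal minors. Their squares sum to one, so their sum lies in $[1,2^n]$.

The $2n\times2n$ matrix $G=(\eta^{(i-j)^2})$ is TP, being a positive diagonal scaling of a Vandermonde matrix with increasing positive nodes. Each of its minors of order $n$ is an integer polynomial in $\eta$ of degree at most $4n^3$. Since $1/\eta$ is an integer and $\|G-I\|\le3\eta$, these minors lie in $[\eta^{4n^3},2^n]$.

By the Cauchy–Binet formula, the maximal minors of $GQ$ lie in $[\eta^{4n^3},4^n]$. By Lemma 3, the range of $GQ$ is the range of $\binom EA$ for a TP matrix $A$ whose entries are quotients of these minors.

Let $\Gamma=J^{-1}GJ$, so that $\|\Gamma^{-1}-I\|\le6\eta$. A vector $\tilde u$ belongs to $\mathbf e+\Gamma\hat{\mathcal L}$ exactly when the relabeling $(\xi,\zeta)$ of $\tilde u-\mathbf e$ satisfies $\zeta=A\xi$. Here
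$$(\xi_i,\zeta_i)=\tau_i(a_i-1,b_i-1),$$
where $\tau_i=\pm1$ and $a_i,b_i$ form a pair of coordinates of $\tilde u$.

For $t\in[\theta,1]$, let $h_t(a)=t/a$ on $[K^{-49},K^8]$, extended to $\mathbb R$ by its tangents at the endpoints. The conditions $b_i=h_t(a_i)$ form a system $A\xi=f(\xi)$ with
$$f_i(\xi_i)=\tau_i\big(h_t(1+\tau_i\xi_i)-1\big).$$
It satisfies the assumptions of Proposition 1 with $\log B=O(n^3\log K)$. Let $\tilde u(t)$ correspond to its solution. Then $\tilde u(1)=\mathbf e$, and $\tilde u(t)$ is continuous by (6).

Suppose that $\|\tilde u(t)\|\le K^8$. Since $h_t$ is decreasing, $b_i\le K^8$ forces $a_i\ge tK^{-8}$. Hence $a_ib_i=t$, and all coordinates of $\tilde u(t)$ are at least $K^{-49}$. The vector
$$u=\mathbf e+\Gamma^{-1}(\tilde u(t)-\mathbf e) \tag{7}$$
is within $K^{-50}$ of $\tilde u(t)$. Consequently
$$\tfrac12\tilde u(t)\le u\le\tfrac32\tilde u(t),\qquad zu\in\mathcal F,\qquad \operatorname{gap}(zu)\le\tfrac94tK^4\mu. \tag{8}$$
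Lemma 1(i) gives $u_jz_jz_{\bar j}\le4cK^4\mu$, while Corollary 1 gives $z_jz_{\bar j}\ge\mu/K^2$. Thus $\|\tilde u(t)\|\le8cK^6\le K^7$. By continuity, this bound holds on all of $[\theta,1]$.

Use Proposition 1 to compute a point of $\mathbf e+\Gamma\hat{\mathcal L}$ within $K^{-50}$ of $\tilde u(\theta)$. A choice of $B$ with $\log B=O(n^3\log K)$ suffices. Substitute this point in (7). The resulting $u$ is within $2K^{-50}$ of $\tilde u(\theta)$, so (8) still holds with $t=\theta$. Take $v^+=zu$. □

The second update reduces the gap by repeatedly squaring the update factor. The next lemma bounds the number of squarings independently of the data. Put
$$k=4n^2,\qquad r=2k+3,\qquad d=kr,\qquad R=r\lceil\log_2d\rceil=O(n^2\log(2n)).$$

**Lemma 9.** *Let $\rho_1,\dots,\rho_m$ be quotients of positive gaps of vertices of $\mathcal F$. If $\rho_1\ge2$ and $\rho_{i+1}\ge\rho_i^2$ for all $i<m$, then $m\le R$.*

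*Proof.* Otherwise there is a subsequence, again denoted $\rho_1,\dots,\rho_r$, with $\rho_1\ge2$ and $\rho_{i+1}\ge\rho_i^d$. By Cramer's rule, $\rho_i$ is the value at $(M,q)$ of a quotient $P_i/Q_i$ of integer polynomials, with $Q_i(M,q)\ne0$. These polynomials have at most $k$ variables and degree at most $4n\le k$. The absolute values of the coefficients of each sum to at most $n(n!)^4\le2^k$.

Consider the $d^r$ products
$$\prod_{i=1}^rP_i^{e_i}Q_i^{d-1-e_i},\qquad 0\le e_i<d.$$
Each has degree below $d^2$ and absolute coefficient sum at most $2^{d^2}$. The sum of any subfamily is therefore determined by at most $d^{2k}$ coefficients, each with at most $2^{2d^2}$ possible values. There are $2^{d^r}$ subfamilies, and $d^r>2d^{2k+2}$. So two different subfamilies have the same sum.

Evaluating at $(M,q)$ and dividing by $\prod_iQ_i^{d-1}$ gives a nontrivial relation, with coefficients $0,\pm1$, among the numbers $\prod_i\rho_i^{e_i}$. Order these numbers lexicographically, with $e_r$ most significant. Each quotient of consecutive terms has the form
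$$\rho_i\Big/\prod_{l<i}\rho_l^{d-1}\ge\rho_1\ge2.$$
Each term thus exceeds the sum of all preceding terms, and no such relation exists. □

**Lemma 10.** *Let $v$ be a vertex of $\mathcal F$, and let $g^*\ge0$ be unknown. Suppose that for $0<g\le\operatorname{gap}(v)$ a procedure $\operatorname{Test}(g)$ either fails or returns a vertex of gap at most $g$. Suppose also that it never fails when $g>g^*$. Then $O(R^2)$ calls suffice to find a vertex of gap at most $2g^*$.*

*Proof.* Let $g$ denote the gap of the current vertex, which is updated after every success. Stop whenever $g=0$.

Perform at most $R+1$ rounds. A round starting at gap $\hat g$ first calls $\operatorname{Test}(\hat g/2)$. If this call fails, stop, since then $\hat g\le2g^*$. Otherwise call $\operatorname{Test}(g^2/\hat g)$ repeatedly until it fails. Each success at least squares $\hat g/g$, so by Lemma 9 a round has at most $R+1$ calls.

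Suppose that all $m=R+1$ rounds are completed. Let $g_0$ be the initial gap and $g_i$ the gap after round $i$. The failure ending that round gives $g_i^2/g_{i-1}\le g^*$. If $g_m>g^*$, then
$$g_{m-1}/g_m\ge2,\qquad g_{i-1}/g_m\ge(g_i/g_m)^2\quad(1\le i<m).$$
These $m$ quotients contradict Lemma 9. Hence $g_m\le g^*$. □

## 6 Iteration complexity

The main algorithm keeps a set $T$ of candidate indices, whose coordinates may already have reached their final order of magnitude.

**Algorithm 3.** The exact large-update algorithm

Set $v:=z^0$ and $T:=\{1,\dots,2n\}$, and repeat the following steps.

1. Put $z=\mathcal C(v)$. Set $y_j=K^{-15}z_j$ for $j\in T$, and $y_j=0$ otherwise.
2. Define $\operatorname{Test}(g)$ as $\operatorname{Center}(y,K^{-35}g,K^{17})$, followed on success by rounding to a vertex.
3. Round $v$ to a vertex and apply Lemma 10 from that vertex. Let $v'$ be the result. If $\operatorname{gap}(v')=0$, return $v'$.
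4. Apply Lemma 8 to whichever of $v,v'$ has the smaller gap. Call the result $v^+$, and put $z^+=\mathcal C(v^+)$.
5. Remove from $T$ every $j$ with $z_j^+<K^{-9}z_j$. If no index is removed, reset $T:=\{1,\dots,2n\}$. Set $v:=v^+$.

A successful call of $\operatorname{Test}(g)$ gives a vertex of gap at most $K\cdot K^{34}\cdot K^{-35}g=g$, as Lemma 10 requires. The gap of $v$ stays positive and decreases, so Corollary 1 and Lemma 8 always apply.

**Lemma 11.** *Algorithm 3 returns a solution of (1) within $(n+1)(2n+1)$ iterations.*

*Proof.* Define the set of *settled* indices by
$$S(\mu)=\{j: z_j^*>z_j(\gamma)/K\text{ for some }\gamma\ge\mu\}.$$
It grows as $\mu$ decreases. It lies in the support of $z^*$, so it has at most $n$ elements.

Consider an iteration, and write $\mu=\operatorname{gap}(v)$. If Step 4 is reached, write $\mu^+=\operatorname{gap}(v^+)$. For $j\in S(\mu)$, with $\gamma$ as in the definition, Lemma 1(ii) and Corollary 1 give
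$$z_j\le K^5z_j(\mu)\le K^6z_j(\gamma)<K^7z_j^*\le K^8z_j(\mu^+)\le K^9z_j^+ .$$
Thus an index that is already settled is never removed.

Divide the run into phases, each ending with a reset of $T$ or with termination. Let $S$ be the settled set at the start of the current phase. Then $S\subseteq T$ throughout the phase.

In the current iteration, call $\gamma\in(0,\mu]$ *bad* if one of the following holds:

(A) $z_j(\gamma)<y_j$ for some $j\in T$;

(B) $z_j^*>z_j(\gamma)/K$ for some $j\notin S$.

Let $\gamma^*$ be the supremum of the bad values, or zero if there are none.

Suppose that $\gamma$ is not bad. Then $y\le z(\gamma)$. For $j\in S$ we have $z_j^*\le Kz_j(\mu)\le K^2z_j=K^{17}y_j$. For $j\notin S$ we have $z_j^*\le z_j(\gamma)/K$. Hence Lemma 5 applies with $v=z^*$ and $H=K^{17}$.

All tested values satisfy $g\le K\mu$, so $K^{-35}g\le\mu$. It follows that $\operatorname{Test}(g)$ succeeds whenever $g>K^{35}\gamma^*$. By Lemma 10,
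$$\operatorname{gap}(v')\le2K^{35}\gamma^* .$$

If the algorithm does not stop, then $\gamma^*>0$, and Step 4 gives $\mu^+<\gamma^*$. So there is a bad value $\gamma>\mu^+$. In case (A),
$$z_j^+\le K^5z_j(\mu^+)\le K^6z_j(\gamma)<K^{-9}z_j,$$
and $j$ is removed from $T$. In case (B), the set $S(\mu^+)$ strictly contains $S$.

Every reset therefore enlarges the settled set with which a phase starts. There are at most $n+1$ phases, each with at most $2n+1$ iterations. □

**Theorem 1.** *Let $M$ be a $P_*(\kappa)$-matrix of TN type. Given $M$, $q$, $\kappa$, a relabeling as in Definition 3 and a strictly feasible point, Algorithm 3 computes an exact solution of (1) in*
$$\big(n+\log(2+\kappa)\big)^{O(1)}$$
*real arithmetic operations, comparisons and square roots.*

*Proof.* By Lemma 11 there are $O(n^2)$ iterations. Each uses Algorithm 1 and Lemma 2 a total of $O(R^2)$ times, and Lemma 8 once. Finally, $\log K=O(n+\log(2+\kappa))$. □

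**Theorem 2.** *Let $M$ be a sufficient TN matrix of handicap $\kappa$, and let $q\in\mathbb R^n$. Given only $M$ and $q$, one can solve (1) exactly, or find that it has no solution, in $(n+\log(2+\kappa))^{O(1)}$ real arithmetic operations, comparisons and square roots.*

*Proof.* Suppose that $M_{ii}=0$ and $j\neq i$. For the vector with $x_j=1$, $x_i=-t$ and all other coordinates zero, the two relevant products in Definition 1 are $-tM_{ij}$ and $M_{jj}-tM_{ji}$. Since $M\ge0$, letting $t\to\infty$ shows that $M_{ij}=M_{ji}=0$. Thus $s_i=q_i$. If $q_i<0$, there is no solution. Otherwise set $x_i=0$ and delete the index.

The remaining matrix is TN and $P_*(\kappa)$, with positive diagonal. The choice $x_i=(1+|q_i|)/M_{ii}$ is strictly feasible. By Lemma 3, the identity relabeling can be used.

Run Algorithm 3 with the guesses $2,2^2,2^4,2^8,\dots$ for $\kappa$. Abandon a run if it fails, attempts an undefined operation, or exceeds the bound of Theorem 1 for its guess. Check every returned point directly. The first guess that is at least $\kappa$ succeeds, and its logarithm is $O(\log(2+\kappa))$. □

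Every nonsingular TN matrix is a $P$-matrix [10], and hence sufficient, so Theorem 2 applies to it. For rational sufficient matrices, $\log(2+\kappa)$ is polynomially bounded in the encoding length [5]. This gives the second part of the next corollary. The first part is the case $\kappa=0$.

**Corollary 2.** *Let $M$ be TN, and count operations as above.*

*(i) If $M+M^T$ is positive semidefinite, then (1) is solved exactly, or found unsolvable, in $n^{O(1)}$ operations.*

*(ii) If $M$ is rational and sufficient, the number of operations is polynomial in the encoding length of $M$, independently of $q$.*

## 7 Test problems

We report no numerical experiments. Instead we check that the deterministic test matrices of [6] belong to our class.

**Problem 1** (Lee's example). Here $Mx=(x_2,-2x_1)$. The relabeling $(\xi_1,\zeta_1)=(s_1,x_1)$, $(\xi_2,\zeta_2)=(-x_2,-s_2)$ gives
$$(E\xi,\zeta)=(x_2,x_2,x_1,2x_1).$$
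These vectors form a nonnegative subspace. So $M$ is of TN type, although it is not TN.

**Problem 2** (Murty's and Fathi's examples). Murty's matrix $U$ is upper triangular, with ones on the diagonal and twos above it. It equals $(I+Z)(I-Z)^{-1}$, where $Z$ is the upper shift. Both factors are TN, so $U$ is TN. Also $U+U^T=2\mathbf e\mathbf e^T$. Fathi's matrix is $U^TU$, which is TN and positive definite. Corollary 2(i) applies to both matrices, for every $n$ and $q$.

The last example shows that diagonal scaling does not make the handicap of TN matrices small.

**Problem 3.** For $t\ge1$, direct computation shows that
$$M=\begin{pmatrix}3t&2t&t\\t+1&t+1&t\\t&t&t\end{pmatrix}$$
is TN, with determinant $t^2$. For $x=(-1,3,-2)$, the products $x_i(Mx)_i$ are $(-t,6,0)$. For $x=(2,-1,0)$, they are $(8t,-t-1,0)$.

Let $d_1,d_2,d_3>0$. If $\operatorname{diag}(d_1,d_2,d_3)M$ is a $P_*(\kappa)$-matrix, then
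$$1+4\kappa\ge\frac{td_1}{6d_2},\qquad 1+4\kappa\ge\frac{d_2}{8d_1}.$$
Thus $1+4\kappa\ge\sqrt{t/48}$. Column scaling gives nothing more, since positive diagonal congruence preserves the handicap. Hence the bounds of [5, 6, 14] can be exponential in the bit length on TN matrices, whereas the bound of Theorem 2 is polynomial.

## 8 Concluding remarks

For sufficient totally nonnegative matrices, we replaced the power of $\kappa$ in interior-point bounds by a power of $\log(2+\kappa)$ and removed all other dependence on the data. The same holds for sufficient matrices of TN type, given a relabeling and a strictly feasible point.

The bound counts real operations, including square roots, and we made no attempt to lower its degree. It still contains $\log(2+\kappa)$, so it does not give a strongly polynomial algorithm for all nonsingular TN matrices. Lemmas 1, 2, 5, 9, 10 and 11 use total nonnegativity only through the subroutines of Lemmas 4 and 8. The same bound therefore holds, under strict feasibility, for any class of sufficient matrices in which these two subroutines have the same cost.
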